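\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\flow}{\underline{f}}
\DeclareMathOperator{\sgn}{sgn}

\title{Simplifying the Convergence Proof of Random Walk Stochastic ADMM
via Tangent-Plane Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Parsons, Dou, Du, Song and Lu for
Random Walk Stochastic ADMM (RWSADMM), which asserts that, almost surely, every
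limit point is a stationary point on which all clients agree. As printed, with
gradient noise of merely bounded variance, the theorem is false, and we give
counterexamples. For the iteration underlying the original proof, we establish
the entire conclusion when the variances are summable, and we show that no
weaker bound on the variances suffices. The proof consists of two short lemmas.
Each client is assigned a quadratic upper bound on its loss, and a visit from
the server halves, up to noise, the height of this bound above a tangent plane.
The argument covers a wider range of penalty parameters and of random walks than
the original, and it also gives the convergence rate from any initialization.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a model together while keeping their
data. Where no network infrastructure exists, Parsons et al.\ \cite{parsons}
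propose to carry the server from client to client along a random walk, with one
linearized step of the Alternating Direction Method of Multipliers (ADMM) at
each stop. Their main result \cite[Theorem 4.8]{parsons} concerns $L$-smooth
losses, unbiased stochastic gradients of variance at most $\exp(1)$, and a
penalty parameter $\beta>2L^2+L+2$. It has the following conclusion.
\begin{quote}
\textbf{(C)} With probability one, at every limit point of the iterates, all
client models equal the server model $y^*$, and $y^*$ is a stationary point of
the average loss. If that loss is convex, $y^*$ minimizes it.
\end{quote}

A simple proof of (C) faces two obstacles. a) The multiplier stored by a client
is a gradient from an earlier visit. The existing proof therefore tracks the
last visit to every client and starts only once all clients have been seen. It
takes seven lemmas. b) The statement needs repair. The printed update formulas,
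started as prescribed, never move the models, and they differ from the iteration
whose identities the proof uses. For that iteration, noise of constant size
prevents consensus. \emph{The literal statement thus cannot be proved, and we do
not claim it.}

To address a), we measure a client's error by its present state alone, and we
compare the states before and after a visit with one tangent plane. To address
b), we work with the iteration underlying the original proof and determine
exactly which variance bounds imply (C).

There are three contributions. Firstly, we give \textbf{a self-contained
two-lemma proof of (C)} for summable variances, which includes exact gradients
(Theorem \ref{thm:main}). It requires only $\beta\ge5L$, and this covers the
original range because $2L^2+L+2=5L+2(L-1)^2$. Secondly, the same lemmas give
\textbf{the convergence rate for any initialization and any variances}
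(Theorem \ref{thm:rate}). Thirdly, we show that \textbf{summability is
necessary}: for every non-summable sequence of variance bounds, (C) fails on a
convex problem in one dimension (Proposition \ref{prop:noise}).

\section{Related Work}

The proof draws on two lines of research, incremental majorization and the
analysis of nonconvex ADMM.

\textbf{Incremental methods and Markov sampling.}
Keeping one upper bound per loss and minimizing their sum is the principle of
Mairal's MISO \cite{mairal}. Powell and Lyu \cite{powell} extend MISO to
recurrent sampling, and they prove almost sure stationarity for a variant with a
shrinking search radius. In those works a refreshed bound touches the loss at
the current iterate. The bounds used here generally do not, and the halving
inequality \eqref{eq:halving} takes the place of that property. Sun et al.\
\cite{sun} analyze block coordinate descent along a Markov chain by comparing
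iterates across a window of fixed length, and they distinguish square-summable
from bounded errors. Lemma \ref{lem:window} adapts their window argument, which
also appears in \cite{walkman}.

\textbf{Nonconvex ADMM.}
The standard analysis \cite{hong} bounds dual increments by primal increments,
proves that the augmented Lagrangian decreases, and then bounds it from below.
Zhou and Li \cite{zhou} treat inexact federated ADMM when every client is
selected within a fixed number of rounds. For linearized steps, a squared
difference of past iterates is usually added to the Lagrangian
\cite{walkman,mei}. We add the squared distance between the multiplier and the
current gradient instead. Terms of this kind are familiar from error feedback
\cite{ef21}, and the view of the Lagrangian as an upper envelope of the
objective appears in \cite{themelis}.

The closest work is Walkman, by Mao et al.\ \cite{walkman}. With exact
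gradients, iteration \eqref{eq:alg} is its gradient variant, and (C) and the
$O(1/K)$ rate are stated in its Theorems 1 and 2. Those theorems also allow a
regularizer and proximal steps, which are not treated here. The proof in
\cite{parsons} follows that of Walkman, and we know of no shorter earlier proof
for this iteration. Ours needs no last-visit times, no cover time, no lemma on
dual increments, and no blockwise estimate of how the Lagrangian gradient
changes over a window. It also extracts no subsequences. The residuals tend to
zero almost surely along the whole sequence, which handles all limit points at
once. No result of the works above is used in our proofs.

\section{Random Walk Stochastic ADMM (RWSADMM)}

We write $\norm{\cdot}$ for the Euclidean norm. Client $j\in\{1,\dots,n\}$ has a
loss $f_j:\R^p\to\R$, a model $x_j$ and a multiplier $z_j$, and the server has a
model $y$. Put $X=(x_j)_j$, $Z=(z_j)_j$ and $f=\frac1n\sum_jf_j$. Conclusion (C)
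concerns the minimization of $\frac1n\sum_jf_j(x_j)$ subject to $x_j=y$ for all
$j$, whose augmented Lagrangian is
\begin{equation}\label{eq:lagr}
L_\beta(y,X,Z)=\frac1n\sum_{j=1}^n
\Big[f_j(x_j)+\ip{z_j}{y-x_j}+\frac\beta2\norm{y-x_j}^2\Big].
\end{equation}
At step $k\ge0$ the server visits client $i_k$, which computes an estimate $g^k$
of $\nabla f_{i_k}(x_{i_k}^k)$. Let $\F_k$ be the $\sigma$-algebra generated by
$i_0,\dots,i_k$ and $g^0,\dots,g^{k-1}$, and let $\E_k=\E[\,\cdot\mid\F_k]$.

\begin{assumption}\label{as:walk}
There are an integer $\tau\ge0$ and a number $\alpha>0$ such that
$\Pr(j\in\{i_k,\dots,i_{k+\tau}\}\mid\F_k)\ge\alpha$ for all $j$ and $k$.
\end{assumption}

The mixing hypothesis \cite[Assumption 3.1]{parsons}, as explained and used
there, says that from any state and time the walk is at $j$ after $\tau(\delta)$
steps with probability within $\delta\pi_*$ of $\pi_j$. Here $\pi$ is the
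stationary distribution, $\pi_*=\min_j\pi_j$ and $0<\delta<1$. This gives
Assumption \ref{as:walk} with $\tau=\tau(\delta)$ and $\alpha=(1-\delta)\pi_*$.
Irreducible periodic chains and cyclic tours satisfy Assumption \ref{as:walk}
as well.

\subsection{Algorithm}

Start from any deterministic $(y^0,X^0,Z^0)$. At step $k$, with $i=i_k$, set
\begin{equation}\label{eq:alg}
\begin{aligned}
y^{k+1}&=\frac1n\sum_{j=1}^n\big(x_j^k-z_j^k/\beta\big),\\
x_i^{k+1}&=y^{k+1}+(z_i^k-g^k)/\beta,\\
z_i^{k+1}&=z_i^k+\beta(y^{k+1}-x_i^{k+1})=g^k.
\end{aligned}
\end{equation}
The other clients keep their variables. Only one term of the average changes per
step, so the server can maintain it while travelling. Appendix \ref{app:alg}
explains how \eqref{eq:alg} relates to the formulas and the proof in
\cite{parsons}.

\section{Theoretical Analysis}

We make the following assumptions on the losses and the noise.

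\begin{assumption}\label{as:coercive}
The function $f$ has a lower bound $\flow$, and $f(w)\to\infty$ as
$\norm w\to\infty$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $\nabla f_j$ is $L$-Lipschitz, where $L>0$. In particular,
\begin{equation}\label{eq:smooth}
f_j(w)\le f_j(x)+\ip{\nabla f_j(x)}{w-x}+\tfrac L2\norm{w-x}^2
\qquad\text{for all }w,x.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:noise}
The error $e^k=g^k-\nabla f_{i_k}(x_{i_k}^k)$ satisfies $\E_ke^k=0$ and
$\E_k\norm{e^k}^2\le\sigma_k^2$, for deterministic numbers $\sigma_k<\infty$.
\end{assumption}

The setting of \cite{parsons} has $\sigma_k^2=\exp(1)$. It also requires $f$ to
be Lipschitz, which we do not need. By induction the iterates are square
integrable. Since each $f_j$ grows at most quadratically, all quantities below
are integrable.

\textbf{Normalization.}
Let $\beta\ge5L$. Dividing $f_j$, $z_j^k$, $g^k$, $\sigma_k$ and $L$ by $\beta$
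turns \eqref{eq:alg} into the same iteration with penalty $1$ and leaves the
models unchanged. In the next definitions and the two lemmas we therefore take
\[
\beta=1,\qquad L\le\tfrac15.
\]

\textbf{Lyapunov function.}
For a client $j$ in state $(x,z)$, put $r=z-\nabla f_j(x)$ and define
\begin{gather*}
T(w)=f_j(x)+\ip{\nabla f_j(x)}{w-x},\qquad
\rho(w)=\big(\tfrac12\norm{w-x+r}^2+\norm r^2\big)^{1/2},\\
q(w)=T(w)+\rho(w)^2.
\end{gather*}
Thus $T$ is the tangent plane of $f_j$ at $x$, and the residual $\rho(w)$
vanishes exactly when $x=w$ and $z=\nabla f_j(w)$. Write $\rho_j^k$ and $q_j^k$
for the functions belonging to $(x_j^k,z_j^k)$. With $d^k=y^{k+2}-y^{k+1}$, set
\[
V_k=\sum_{j=1}^nq_j^k(y^{k+1}),\qquad
D_k=\rho_{i_k}^k(y^{k+1})^2+n\norm{d^k}^2,\qquad
S_k=\sum_{j=1}^n\rho_j^k(y^{k+1})^2.
\]
The first lemma controls the visited client, and the second passes to all
clients.

\begin{lemma}\label{lem:descent}
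Under Assumptions \ref{as:smooth} and \ref{as:noise}, for all $k\ge0$,
\[
V_k\ge nf(y^{k+1})\qquad\text{and}\qquad
\E_k\big[V_{k+1}+\tfrac12D_k\big]\le V_k+5\sigma_k^2.
\]
\end{lemma}

\begin{lemma}\label{lem:window}
If Assumption \ref{as:walk} also holds, then
$\alpha\,\E S_k\le2(\tau+1)\sum_{s=k}^{k+\tau}\E D_s$ for all $k\ge0$.
\end{lemma}

The theorems are stated for general $\beta$. The two lemmas and the first
theorem are proved in Appendix \ref{app:conv}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:walk} and \ref{as:coercive}--\ref{as:noise} hold with
$\sum_k\sigma_k^2<\infty$. Let $\beta\ge5L$, for example $\beta>2L^2+L+2$. With
probability one, the sequence $(y^k,X^k,Z^k)$ generated by \eqref{eq:alg} is
bounded, and each of its limit points $(y^*,X^*,Z^*)$ satisfies
\[
x_j^*=y^*,\quad z_j^*=\nabla f_j(y^*)\quad(j=1,\dots,n),
\qquad\nabla f(y^*)=0.
\]
If $f$ is convex, then $y^*$ minimizes $f$.
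\end{theorem}

The theorem applies to the stochastic gradients of \cite{parsons} if $g^k$
averages $b_k$ independent samples and $\sum_k1/b_k<\infty$. The next theorem,
proved in Appendix \ref{app:rate}, needs no summability.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:walk} and \ref{as:coercive}--\ref{as:noise} hold, and
let $\beta\ge5L$. Put $G^k=\nabla L_\beta(y^{k+1},X^{k+1},Z^{k+1})$ and
\[
\Delta=L_\beta(y^0,X^0,Z^0)-\flow
+\frac{3}{2n\beta}\sum_{j=1}^n\norm{z_j^0-\nabla f_j(x_j^0)}^2.
\]
Then, for every $K\ge1$,
\[
\frac1K\sum_{k<K}\E\norm{G^k}^2\le
\frac{62\max\{\beta,\beta^{-1}\}\,(\tau+1)^2}{n\alpha K}
\Big(\Delta+\frac5{n\beta}\sum_{k\le K+\tau}\sigma_k^2\Big).
\]
\end{theorem}

\textbf{Communication Complexity.}
With exact gradients and $z_j^0=\nabla f_j(x_j^0)$, this is the bound of
\cite[Theorem 4.9]{parsons}. Treating $\beta$ and $\Delta$ as constants, one
reaches $\min_{k<K}\E\norm{G^k}^2\le\omega$ after
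$O\big(\frac{\tau(\delta)^2+1}{(1-\delta)n\pi_*\,\omega}\big)$ visits, the order
given there. With a constant variance $\sigma^2$, an additional term
proportional to $\sigma^2$ remains as $K\to\infty$.

\section{Counterexamples}\label{sec:counter}

\textbf{Setup.}
Take $p=1$, any $n$, any walk, and $f_j(x)=f(x)=\sqrt{1+(x-1)^2}$ for all $j$.
This loss is convex, coercive, $1$-Lipschitz and $1$-smooth, and its only
stationary point is $1$. Take any $\beta\ge5$, and start all variables at zero
as in \cite[Algorithm 1]{parsons}. Given $(\sigma_k)$, put
$\theta_k=\min\{1,16\sigma_k^2\}$. Let the errors $e^k$ be independent of each
other and of the walk, equal to $\frac14$ and to $-\frac14$ with probability
$\theta_k/2$ each, and zero otherwise. Then Assumption \ref{as:noise} holds.

\begin{proposition}\label{prop:noise}
If $\sum_k\sigma_k^2=\infty$, then with probability one the iterates
\eqref{eq:alg} have a limit point with $x_j^*\ne y^*$ for some $j$, and a limit
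point with $f'(y^*)\ne0$.
\end{proposition}

\begin{proof}
We first show that the iterates are bounded. All $g^k$ and $z_j^k$ lie in
$[-\frac54,\frac54]$. Put $u_j^k=x_j^k-z_j^k/\beta$, so that $y^{k+1}$ is the
mean of the $u_j^k$. For $i=i_k$,
\[
u_i^{k+1}=y^{k+1}+(z_i^k-2g^k)/\beta,\qquad |z_i^k-2g^k|/\beta<1.
\]
Suppose that $|u_j^k|\le n+4$ for all $j$. If $x_i^k\ge3$, then
$g^k\ge\frac2{\sqrt5}-\frac14>\frac58$, so $u_i^{k+1}\le y^{k+1}\le n+4$. If
$x_i^k<3$, then $u_i^k\le4$, so $y^{k+1}\le n+3$ and again $u_i^{k+1}\le n+4$.
The cases $x_i^k\le-3$ and $x_i^k>-3$ give $u_i^{k+1}\ge-(n+4)$ in the same way.
Boundedness follows by induction.

Next, there are $\F_k$-measurable $A_k$ and $A_k'$ with
\begin{equation}\label{eq:kick}
x_{i_k}^{k+1}-y^{k+1}=A_k-\frac{e^k}\beta,\qquad
y^{k+2}-1=A_k'-\frac{2e^k}{n\beta}.
\end{equation}
For real $A$ and $c>0$, one of $|A\pm c|$ is at least $c$. Hence each of the
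events $\{|x_{i_k}^{k+1}-y^{k+1}|\ge\frac1{4\beta}\}$ and
$\{|y^{k+2}-1|\ge\frac1{2n\beta}\}$ has probability at least $\theta_k/2$ given
$\F_k$, and $\sum_k\theta_k=\infty$. L\'evy's conditional Borel--Cantelli lemma
\cite[Chapter 4]{durrett} states that if $H_k\in\F_{k+1}$ and
$\sum_k\Pr(H_k\mid\F_k)=\infty$ almost surely, then almost surely infinitely
many $H_k$ occur. So both events occur infinitely often. Convergent subsequences
along these times give the two limit points.
\end{proof}

\textbf{Consequences.}
By Theorem \ref{thm:main} and Proposition \ref{prop:noise}, variance bounds
$(\sigma_k^2)$ guarantee (C) if and only if they are summable. For
$\sigma_k^2=\exp(1)$, the example samples uniformly between the two losses
$f(x)\pm x/4$ and satisfies Assumptions 4.1--4.5 of \cite{parsons}. In that case
\eqref{eq:kick} also gives $\E\norm{G^k}^2\ge(4n\beta)^{-2}$ for all $k$ and any
initialization, because $\nabla_{z_j}L_\beta=(y-x_j)/n$. The noise term in
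Theorem \ref{thm:rate} therefore cannot be dropped.

\section{Conclusion and Future Work}

The convergence of iteration \eqref{eq:alg} follows from one comparison with a
tangent plane and one window estimate. The argument proves (C) under exactly
those variance bounds for which it is true. It does not address personalized
limits under constraints $|x_j-y|\le\varepsilon$ with $\varepsilon>0$. Such
limits need not be consensus points, so they call for a different statement and
different update formulas. We leave these for future work.

\begin{thebibliography}{99}

\bibitem{parsons}
Z.~Parsons, F.~Dou, H.~Du, Z.~Song and J.~Lu.
Mobilizing personalized federated learning in infrastructure-less and
heterogeneous environments via random walk stochastic ADMM.
\emph{NeurIPS}, 2023. arXiv:2304.12534, whose numbering we follow.

\bibitem{mairal}
J.~Mairal. Incremental majorization-minimization optimization with application
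to large-scale machine learning. \emph{SIAM J. Optim.}, 25, 2015.

\bibitem{powell}
W.~G.~Powell and H.~Lyu. Stochastic optimization with arbitrary recurrent data
sampling. \emph{ICML}, 2024. arXiv:2401.07694.

\bibitem{sun}
T.~Sun, Y.~Sun, Y.~Xu and W.~Yin. Markov chain block coordinate descent.
arXiv:1811.08990, 2018.

\bibitem{walkman}
X.~Mao, K.~Yuan, Y.~Hu, Y.~Gu, A.~H.~Sayed and W.~Yin. Walkman: A
communication-efficient random-walk algorithm for decentralized optimization.
\emph{IEEE Trans. Signal Process.}, 68, 2020. arXiv:1804.06568.

\bibitem{hong}
M.~Hong, Z.-Q.~Luo and M.~Razaviyayn. Convergence analysis of alternating
direction method of multipliers for a family of nonconvex problems.
\emph{SIAM J. Optim.}, 26, 2016.

\bibitem{zhou}
S.~Zhou and G.~Y.~Li. Federated learning via inexact ADMM.
arXiv:2204.10607, 2022.

\bibitem{mei}
S.~Mei, C.~Ke, Y.~Lou and M.~Ahn. ADMM and linearized ADMM for weakly convex
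minimization. arXiv:2609.12167, 2026.

\bibitem{ef21}
P.~Richt\'arik, I.~Sokolov and I.~Fatkhullin. EF21: A new, simpler,
theoretically better, and practically faster error feedback.
\emph{NeurIPS}, 2021.

\bibitem{themelis}
A.~Themelis and P.~Patrinos. Douglas--Rachford splitting and ADMM for nonconvex
optimization: Tight convergence results. \emph{SIAM J. Optim.}, 30, 2020.

\bibitem{durrett}
R.~Durrett. \emph{Probability: Theory and Examples}, fifth edition.
Cambridge University Press, 2019.

\end{thebibliography}

\appendix

\section{RWSADMM: Algorithm}\label{app:alg}

With primes marking old values and $\odot$ the entrywise product, Eqs.\ (11),
(15) and (14) of \cite{parsons} update the visited client and the server by
\begin{align*}
x&=y'+\beta^{-1}\sgn(y'-x')\odot(z'-\varepsilon-g),\\
z&=z'+\kappa\beta(x-y'-\varepsilon),\\
y&=y'+n_i^{-1}\big[x-(z/\beta+\varepsilon)\odot\sgn(y'-x)\big]
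-\big[x'-(z'/\beta+\varepsilon)\odot\sgn(y'-x')\big].
\end{align*}
Here $\varepsilon$ is a tolerance, $n_i$ is the size of the client's
neighborhood, and $\kappa$ decays geometrically.

These formulas violate (C) even with exact gradients. Since $\sgn(0)=0$, the
values $x'=y'=0$ give $x=y=0$. From the prescribed zero start, all models
therefore stay at zero. The multipliers converge, because their increments
$-\kappa\beta\varepsilon$ are summable. For the loss of
Section \ref{sec:counter}, the limit has $f'(y^*)=-1/\sqrt2\ne0$. The convention
$\sgn(0)=\pm1$ does not rescue the claims. The difference $x-y'$ is then affine
in the noise with slope $\pm1/\beta$, as in \eqref{eq:kick}, so under the noise
$\pm\frac14$ either (C) or the boundedness asserted in
\cite[Lemma 4.7]{parsons} fails.

Iteration \eqref{eq:alg} results from setting $\varepsilon=0$, $\kappa=1$ and
$n_i=n$, replacing each sign factor by $1$, applying $1/n$ to both brackets, and
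reversing the sign of the dual step. The proof in \cite{parsons} relies on the
identities of this iteration. Step 1 of its Lemma B.6 uses the partial gradients
of \eqref{eq:lagr} and the relation
$z_i^{k+1}-z_i^k=\beta(y^{k+1}-x_i^{k+1})$. Its Lemma B.1 equates, in
expectation, the new multiplier with the sampled gradient. Its Algorithm 1
initializes $y^1$ by the average in \eqref{eq:alg}. The choice $\varepsilon=0$
also matches (C): for $\varepsilon>0$ a consensus point is strictly feasible, so
it is stationary for the relaxed problem only if every $\nabla f_j$ vanishes
there.

\section{RWSADMM: Convergence Analysis}\label{app:conv}

We bound the effect of one visit, pass from the visited client to all clients,
and then sum over time. Throughout, $\beta=1$ and $L\le\frac15$. Expanding the
square in the definition of $q$ gives
\begin{equation}\label{eq:q}
q(w)=f_j(x)+\ip z{w-x}+\tfrac12\norm{w-x}^2+\tfrac32\norm r^2.
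\end{equation}
We also have
\begin{equation}\label{eq:rho}
\norm{w-x}^2\le3\rho(w)^2,\qquad|\rho(w)-\rho(w')|\le\norm{w-w'}.
\end{equation}
The first bound is Cauchy--Schwarz applied to $w-x=(w-x+r)-r$. The second is the
triangle inequality, since $\rho(w)$ is the norm of the vector
$\big((w-x+r)/\sqrt2,\;r\big)$.

\begin{proof}[Proof of Lemma \ref{lem:descent}]
By \eqref{eq:smooth} and \eqref{eq:rho}, every client in every state satisfies
$f_j\le T+\frac{3L}2\rho^2\le q$. Summing gives $V_k\ge nf(y^{k+1})$.

Let $i=i_k$, $y=y^{k+1}$ and $e=e^k$. Write $x,z,r,T,\rho,q$ for the data of
client $i$ before the visit, and mark the data after it with $+$. Put $a=y-x+r$,
so that $\rho(y)^2=\frac12\norm a^2+\norm r^2$. By \eqref{eq:alg},
\[
z^+=\nabla f_i(x)+e,\qquad y-x^+=e-r,\qquad x^+-x=a-e.
\]
Thus $r^+=e+\nabla f_i(x)-\nabla f_i(x^+)$ satisfies
$\norm{r^+}^2\le2\norm e^2+2L^2\norm{a-e}^2$. Using \eqref{eq:q}, and then
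\eqref{eq:smooth} with $w=x^+$, we get
\begin{align*}
q^+(y)&=f_i(x^+)+\ip{\nabla f_i(x)}{y-x^+}+\ip e{e-r}
+\tfrac12\norm{e-r}^2+\tfrac32\norm{r^+}^2\\
&\le T(y)+\big(\tfrac L2+3L^2\big)\norm{a-e}^2+\ip e{e-r}
+\tfrac12\norm{e-r}^2+3\norm e^2.
\end{align*}
Here $\frac L2+3L^2\le\frac14$. The vectors $a$ and $r$ are $\F_k$-measurable,
so the terms linear in $e$ vanish under $\E_k$, and
\begin{equation}\label{eq:halving}
\E_k\,q^+(y)\le T(y)+\tfrac14\norm a^2+\tfrac12\norm r^2+5\sigma_k^2
=T(y)+\tfrac12\rho(y)^2+5\sigma_k^2.
\end{equation}
Since $q(y)=T(y)+\rho(y)^2$, this says that
$\E_k[q^+(y)-q(y)]\le-\frac12\rho(y)^2+5\sigma_k^2$.

By \eqref{eq:q} and \eqref{eq:alg}, the quadratic $\sum_jq_j^{k+1}$ has Hessian
$nI$ and minimizer $y^{k+2}$. As only client $i$ has changed,
\[
V_{k+1}+\tfrac n2\norm{d^k}^2=\sum_jq_j^{k+1}(y)=V_k+q^+(y)-q(y).
\]
Applying $\E_k$ completes the proof.
\end{proof}

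\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $W=\{i_k,\dots,i_{k+\tau}\}$. For $j\in W$, let $t\ge k$ be the first time
with $i_t=j$. Client $j$ is idle until then, so $\rho_j^k=\rho_{i_t}^t$. By
\eqref{eq:rho} and Cauchy--Schwarz,
\[
\rho_j^k(y^{k+1})^2
\le\Big(\rho_{i_t}^t(y^{t+1})+\sum_{s=k}^{t-1}\norm{d^s}\Big)^2
\le\Big(1+\frac\tau n\Big)\sum_{s=k}^{k+\tau}D_s.
\]
Since $|W|\le\min\{n,\tau+1\}$, summing over $j\in W$ gives
\[
\sum_{j=1}^n\mathbf 1_{\{j\in W\}}\,\rho_j^k(y^{k+1})^2
\le2(\tau+1)\sum_{s=k}^{k+\tau}D_s.
\]
Each $\rho_j^k(y^{k+1})$ is $\F_k$-measurable and
$\Pr(j\in W\mid\F_k)\ge\alpha$. The left side therefore has expectation at least
$\alpha\,\E S_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $B_K=2(V_0-n\flow)+10\sum_{k<K}\sigma_k^2$. Summing the two lemmas over $k$
gives
\begin{equation}\label{eq:sums}
\sum_{k<K}\E D_k\le B_K,\qquad
\sum_{k<K}\E S_k\le\frac{2(\tau+1)^2}\alpha\,B_{K+\tau}.
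\end{equation}
For summable variances $B_K$ is bounded. Then $\sum_k(D_k+S_k)$ has finite mean,
so $D_k\to0$ and $S_k\to0$ almost surely. On this event, by \eqref{eq:rho}, for
every $j$,
\begin{equation}\label{eq:limits}
y^{k+1}-y^k\to0,\qquad y^{k+1}-x_j^k\to0,\qquad z_j^k-\nabla f_j(x_j^k)\to0.
\end{equation}
The first line of \eqref{eq:alg} then gives
$\sum_jz_j^k=\sum_j(x_j^k-y^{k+1})\to0$. By continuity, every limit point has
$x_j^*=y^*$, $z_j^*=\nabla f_j(y^*)$ and $n\nabla f(y^*)=\sum_jz_j^*=0$. If $f$
is convex, the stationary point $y^*$ is a minimizer.

For boundedness, Lemma \ref{lem:descent} shows that
$V_k-n\flow+5\sum_{s\ge k}\sigma_s^2$ is a nonnegative supermartingale. Such a
process converges almost surely to a finite limit \cite[Chapter 4]{durrett}.
Hence $f(y^{k+1})\le V_k/n$ is almost surely bounded above. Coercivity bounds
$(y^k)$, and \eqref{eq:limits} bounds $(X^k)$ and $(Z^k)$.
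\end{proof}

\section{RWSADMM: Convergence Rate Analysis}\label{app:rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
First let $\beta=1$. At $(y,X,Z)=(y^{k+1},X^{k+1},Z^{k+1})$, with
$r_j=z_j-\nabla f_j(x_j)$,
\[
\nabla_yL_1=-d^k,\qquad\nabla_{x_j}L_1=-\tfrac1n(y-x_j+r_j),\qquad
\nabla_{z_j}L_1=\tfrac1n(y-x_j).
\]
By the definition of $\rho$ and both parts of \eqref{eq:rho},
\[
\norm{G^k}^2\le\norm{d^k}^2+\frac5{n^2}\sum_j\rho_j^{k+1}(y^{k+1})^2
\le\norm{d^k}^2+\frac{10}{n^2}\big(S_{k+1}+n\norm{d^k}^2\big)
\le\frac{11}nD_k+\frac{10}{n^2}S_{k+1}.
\]
The bounds \eqref{eq:sums} hold for arbitrary variances. Summing
Assumption \ref{as:walk} over $j$ gives $n\alpha\le\tau+1$, and so
\[
\sum_{k<K}\E\norm{G^k}^2
\le\Big(\frac{11}n+\frac{20(\tau+1)^2}{n^2\alpha}\Big)B_{K+\tau+1}
\le\frac{31(\tau+1)^2}{n^2\alpha}\,B_{K+\tau+1}.
\]
Since $y^1$ minimizes $\sum_jq_j^0$, Eq.\ \eqref{eq:q} gives
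$V_0-n\flow\le n\Delta$. This proves the theorem for $\beta=1$.

For general $\beta$, the normalization divides both
$\Delta+\frac5{n\beta}\sum_{k\le K+\tau}\sigma_k^2$ and the $(y,X)$-components
of $G^k$ by $\beta$, and it leaves the $Z$-components unchanged. Undoing it
costs a factor of at most $\max\{\beta^2,1\}/\beta=\max\{\beta,\beta^{-1}\}$.
\end{proof}

\end{document}
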